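# Equatorial stabilizer measurements on a line at the cost of their entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadow tomography with the equatorial stabilizer POVM (ESPOVM) of Park, Teo and Jeong uses $n^2$ nearest-neighbor CNOT gates at depth $2n$ on a line of $n$ qubits. We determine the average cost of this measurement to leading order, counting single-qubit gates as free. It can be implemented exactly, with no ancillas and no permutation of the input, using $n^2/4+\mathcal O(n\log n)$ CNOT gates at depth $n+\mathcal O(\log n)$, on average over the random basis. Conversely, on the maximally mixed input, every exact implementation needs on average at least $\lfloor n^2/4\rfloor-2$ CNOT gates and depth $n-3$. Our circuits meet the entanglement lower bound on all bonds at once, up to an additive logarithm. The same results hold for the real ESPOVM and for random Clifford measurements. The construction chooses each staircase of CNOT gates by solving a linear system, so that almost every gate removes one ebit. The improvement is asymptotic and concerns typical bases. The worst case remains open.

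## I. Introduction

Classical shadows predict many properties of an unknown state from measurements in random bases [1]. Random stabilizer bases give fidelity estimates from a number of copies independent of the qubit number $n$, so the main expense is the measurement circuit.

Park, Teo and Jeong [2] showed that the equatorial stabilizer states [3], together with the computational basis, are enough for this purpose. Noise-robust estimators were later found for the same ensemble [4]. On a linear nearest-neighbor (LNN) architecture, Ref. [2] implements the ESPOVM with $n^2$ CNOT gates at depth $2n$, using the network of Maslov and Roetteler [5]. It compares this with depth $3n$ for random Clifford measurements.

The best bounds we know of come from circuits that work for every basis. Any Clifford unitary has LNN depth at most $7n-4$ [6], recently improved to $6n$ [7]. Reference [7] also prepares any stabilizer state at CNOT depth $n+\lceil n/2\rceil+3$, or at depth $n+3$ up to a permutation of the qubits. When a preparation circuit is reversed to make a measurement, such a permutation acts on the unknown input and cannot be absorbed by relabeling outcomes. A separate line of work changes the measurement itself and obtains comparable variance at logarithmic depth [8, 9], although approximate ensembles need not inherit every guarantee of exact ones [9].

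In this work we ask what the ESPOVM itself costs on a line. Its basis is random, so the relevant cost is that of a typical basis. Entanglement gives a lower bound. A typical basis state carries about $\min(y,n-y)$ ebits across bond $y$, and a CNOT gate removes at most one ebit, on its own bond only. About $n^2/4$ gates and $n$ layers are therefore necessary.

We show that one circuit attains both numbers. Asymptotically, this divides the gate count of Ref. [2] by four and its depth by two. For all but a small fraction of stabilizer states, it also lowers the permutation-free depth of Ref. [7] from $3n/2$ to the optimal $n$, to leading order.

We describe entanglement through the endpoints of stabilizers, as in Refs. [10, 11]. Entanglement profiles have guided circuit synthesis before [12]. Gate-by-gate disentangling of stabilizer states was studied in Ref. [13], which observed that a local gate cannot always achieve the largest conceivable reduction. Our new ingredients are a linear system that avoids these local obstructions along a whole staircase of gates, and a counting argument showing that the state stays random enough for the step to be repeated.

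## II. Preliminaries

### A. Stabilizer bases and the (R)ESPOVM

We identify single-qubit Pauli operators modulo phases with $P=\mathbb F_2^2$. We write $[p,q]=1$ if $p$ and $q$ anticommute, and $[p,q]=0$ otherwise. Each nonzero $p$ anticommutes with exactly two elements. Summing over sites extends the form to strings in $P^n$, and $E_I$ denotes the strings supported on a set $I$ of sites. Clifford unitaries act as symplectic maps. By Witt's theorem, two subspaces are related by a Clifford unitary whenever they have the same dimension and the form has the same rank on them.

A *stabilizer basis* is the joint eigenbasis of an $n$-dimensional commuting subspace $\Lambda\subset P^n$, and we identify it with $\Lambda$. A Clifford circuit *measures* $\Lambda$ if it maps $\Lambda$ to $\mathrm{span}(Z_1,\dots,Z_n)$. Reading out all qubits then performs the measurement, and the outcomes are labeled by tracking signs classically [14].

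We consider three measurements.

- The **ESPOVM** measures $\Lambda_\Gamma=\{X^uZ^{\Gamma u}:u\in\mathbb F_2^n\}$ for a uniformly random symmetric binary matrix $\Gamma$.
- The **RESPOVM**, its real version, does the same with the diagonal of $\Gamma$ set to zero.
- The **random Clifford measurement** measures a uniformly random $\Lambda$.

Bond $y$ joins sites $y$ and $y+1$. Circuits consist of nearest-neighbor CNOT gates and single-qubit gates, and only the former count toward size and depth. For nonzero $p,q\in P$, the two-qubit gate

$$C(p,q):\ (u,v)\mapsto\big(u+[v,q]\,p,\ \ v+[u,p]\,q\big)\tag{1}$$

is a CZ gate conjugated by single-qubit Clifford gates, so it costs one CNOT. We use one synthesis result: any Clifford unitary on $w$ consecutive sites has an LNN circuit of depth at most $7w-4$ [6, Lemma 4].

### B. Entanglement words

Let $T_y=\Lambda\cap E_{[1,y]}$. Every state of the basis $\Lambda$ has Schmidt rank $2^{h_y}$ across bond $y$, where [10]

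$$h_y=y-\dim T_y=n-y-\dim\big(\Lambda\cap E_{[y+1,n]}\big).\tag{2}$$

We label site $y$ by $\mathsf U$, $\mathsf F$ or $\mathsf D$ (up, flat, down) according as $\dim T_y-\dim T_{y-1}$ is $0$, $1$ or $2$. These letters form the *word* of $\Lambda$. By Eq. (2), reflecting the line reverses the word and exchanges $\mathsf U$ with $\mathsf D$.

An element of $T_y\setminus T_{y-1}$ *ends* at $y$, and its component there is its *endpoint*. At an $\mathsf F$ site all such elements have the same endpoint. At a $\mathsf D$ site all three nonzero endpoints occur.

Let $\Omega_{\mathsf w}$ be the set of bases with word $\mathsf w$. We put $m=\lfloor n/2\rfloor$ and, for $s\le m$, write $\Omega_s$ for the class of the trapezoid $\mathsf U^s\mathsf F^{n-2s}\mathsf D^s$.

Finally, let $Q_y=T_y^\perp/T_y$, with the complement taken inside $E_{[1,y]}$. This is a symplectic space of dimension $2h_y$. The *left class* of an element ending at $y$ is the class in $Q_{y-1}$ of its restriction to $[1,y-1]$. The following elementary count is proved in Appendix A.

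**Lemma 1.** *A uniform element of a nonempty $\Omega_{\mathsf w}$ is generated by choosing $T_1,\dots,T_n$ in turn, each uniformly among*

$$1\ \ (\mathsf U),\qquad 3\cdot4^{h}\ \ (\mathsf F),\qquad 4^h(4^h-1)/2\ \ (\mathsf D)\tag{3}$$

*options, where $h=h_{y-1}$. Given $T_{y-1}$, the left class at an $\mathsf F$ site is uniform on $Q_{y-1}$. At a $\mathsf D$ site, the left class for any fixed endpoint is uniform on $Q_{y-1}\setminus\{0\}$.*

Our algorithm may abort. We call a random variable with values in $\Omega\cup\{\text{abort}\}$ *$K$-dominated on $\Omega$* if it takes each value in $\Omega$ with probability at most $K/|\Omega|$.

## III. Measurement circuits from CNOT sweeps

The plan is to lower the trapezoid one unit at a time. Consider a pair of letters $\mathsf{UF}$. One CNOT turns it into $\mathsf{FU}$ if the stabilizer ending at the $\mathsf F$ site acts nontrivially on the $\mathsf U$ site. For a random basis this condition fails one time in four. We remove these failures by starting each staircase $L$ sites early and choosing all of its gates together. Here $L\ge2$ is a parameter that will be logarithmic in $n$.

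> **Algorithm 1: Sweep**
>
> **Input:** A basis $\Lambda$ whose word begins with $\mathsf U^s\mathsf F^b$ (type I) or $\mathsf U^s\mathsf F^b\mathsf D$ (type II), for given $s>L$ and $b\ge0$. Put $c=b$ for type I and $c=b+1$ for type II. Shift the site labels so that site $s$ is called $0$.
>
> 1. Set $r_k=Z$ for $-L\le k<0$, and draw $r_0$ uniformly from $P\setminus\{0\}$. For $1\le k\le b$, let $r_k$ be the endpoint at site $k$. For type II, also draw $r_c$ uniformly from $P\setminus\{0\}$.
> 2. For $1\le k\le c$, find $t^{(k)}\in\Lambda$ that ends at $k$ with endpoint $r_k$.
> 3. For unknowns $x_{-L},\dots,x_{c-1}\in P$ with $[x_l,r_l]=1$, form the equations
> $$\sum_{l=-L}^{k-1}\big[x_l,t^{(k)}_l\big]=1,\qquad k=1,\dots,c.\tag{4}$$
> Write $x_l=\bar x_l+d_lr_l$, where $\bar x_l$ is a fixed element anticommuting with $r_l$. This gives $c$ linear equations in the $L+c$ bits $d_l$.
> 4. Abort if the coefficient matrix has rank less than $c$. Otherwise choose one of the $2^L$ solutions uniformly.
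> 5. For $k=-L+1,\dots,c$, in this order, apply $C(x_{k-1},r_k)$ to sites $(k-1,k)$.

A sweep places one CNOT on each bond that it visits. Its gates depend on the state, so we must also control the distribution that it passes to the next sweep.

**Lemma 2.** *(i) A sweep that does not abort changes the beginning of the word by*

$$\mathsf U^s\mathsf F^b\to\mathsf U^{s-1}\mathsf F^b\mathsf U\quad\text{(type I)},\qquad \mathsf U^s\mathsf F^b\mathsf D\to\mathsf U^{s-1}\mathsf F^{b+2}\quad\text{(type II)},$$

*and leaves the other letters unchanged.*

*(ii) If the input is $K$-dominated on $\Omega_{\mathsf w}$, the sweep aborts with probability at most $Kn2^{-L-1}$.*

*(iii) The output is then $K$-dominated (type I) or $K/(1-4^{-s})$-dominated (type II) on the class of the new word.*

Two shallow stages handle the beginning and the end of the circuit. In both lemmas below we assume $m>L$.

**Lemma 3.** *Let $\Lambda$ be $K$-dominated on the set of all stabilizer bases. There is a randomized procedure that aborts with probability at most $2K4^{-L}$ and otherwise applies a Clifford unitary to at most $2L+1$ central sites. Its output is $2790K$-dominated on $\Omega_m$.*

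**Lemma 4.** *Let $\Lambda$ be $K$-dominated on $\Omega_L$. Except with probability at most $Kn2^{-L}/3$, it is measured by two layers of Clifford unitaries on disjoint intervals. The intervals have length $3L$ in the first layer and at most $5L$ in the second.*

Lemma 2 is proved in Appendix A, and Lemmas 3 and 4 in Appendix B. We can now state the full procedure.

> **Algorithm 2: LNN circuit for a stabilizer basis**
>
> 1. Bring $\Lambda$ into $\Omega_m$ by Lemma 3.
> 2. For $s=m,m-1,\dots,L+1$:
>    - Apply a type-I sweep with $b=m-s$.
>    - On the reflected line, apply a type-II sweep with $b=n-m-s$.
> 3. Finish by Lemma 4, aborting in its exceptional case.

One round of step 2 acts on the word as

$$\mathsf U^s\mathsf F^{n-2s}\mathsf D^s\ \to\ \mathsf U^{s-1}\mathsf F^{m-s}\,\mathsf U\,\mathsf F^{n-m-s}\mathsf D^s\ \to\ \mathsf U^{s-1}\mathsf F^{n-2s+2}\mathsf D^{s-1},\tag{5}$$

so it maps $\Omega_s$ into $\Omega_{s-1}$. The positions of the CNOT gates in step 2 are fixed in advance. Only the single-qubit gates there depend on $\Lambda$.

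## IV. Gate count and depth of the (R)ESPOVM

The two sweeps of a round run toward the center simultaneously, and the next round follows two layers behind. With fewer than $n/2$ rounds, this gives the following theorem. The proofs for this section are in Appendix C.

**Theorem 1. [LNN implementation of a typical basis]** *Draw $\Lambda$ as in the ESPOVM, the RESPOVM or the random Clifford measurement. Let $0<\delta<1$ and $L=\lceil\log_2(10^4n^2/\delta)\rceil$. There is a randomized classical algorithm, with expected running time $\mathcal O(n^4)$, that aborts with probability at most $\delta$ over $\Lambda$ and its own randomness. Otherwise it returns an LNN circuit that measures $\Lambda$ exactly, without ancillas or a permutation of the input. The circuit has*

*(i) at most $\min(y,n-y)+70L$ CNOT gates on each bond $y$;*

*(ii) at most $n^2/4+35nL$ CNOT gates in total;*

*(iii) depth at most $n+70L$.*

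The converse holds in a larger model. We allow arbitrary operations within each site, including initially unentangled ancillas and intermediate measurements, as well as free classical communication and randomness. Sites interact quantumly only through nearest-neighbor CNOT gates, and each site takes part in at most one of these per layer.

**Theorem 2. [Entanglement lower bound]** *Let $n\ge3$. On the maximally mixed input, any protocol in this model that exactly implements one of the three measurements uses on average at least*

$$\min(y,n-y)-2^{-|n-2y|}$$

*CNOT gates on bond $y$. Its average CNOT count is at least $\lfloor n^2/4\rfloor-2$, and its average depth is at least $n-3$.*

When the algorithm of Theorem 1 aborts, we keep the same $\Lambda$ and measure it with the circuit of Ref. [6]. The resulting POVM is exactly the intended one. For $\delta=1/n$, this fallback adds $\mathcal O(n)$ gates and $\mathcal O(1)$ layers on average. Combining the two theorems answers our question.

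**Theorem 3. [Optimal average cost]** *Among exact LNN implementations of the ESPOVM, the RESPOVM or the random Clifford measurement, the least expected CNOT count, for the worst input state, is $n^2/4+\mathcal O(n\log n)$. The least expected depth is $n+\mathcal O(\log n)$. One implementation attains both.*

Since the POVMs are unchanged, the estimators and sampling-copy bounds of Refs. [1, 2] apply as they stand.

The optimal count is out of reach for the method used in Refs. [2, 5], which inserts phase gates into a fixed CNOT network and reads out in the $X$ basis. A network with $G$ CNOT gates exposes at most $n+G$ parities. Modulo Pauli operators, each parity either receives a phase gate or does not. The network therefore measures at most $2^{n+G}$ of the $2^{n(n+1)/2}$ equatorial bases, and covering even half of them requires $G\ge n(n-1)/2-1$.

## V. Discussion

On a line, the cost of the ESPOVM is its entanglement, bond by bond, up to an additive logarithm. The same is true of the random Clifford measurement. Restricting to equatorial states thus gives no leading-order saving in this architecture, whatever its advantages with long-range CZ gates. Reversing our circuits also prepares almost every stabilizer state, and almost every graph state, with optimal leading-order count and depth.

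The constants in the logarithmic terms are large and have not been optimized, so we claim no advantage at present-day qubit numbers. Our classical compilation is also slower than the $\mathcal O(n^2)$ procedure of Ref. [2]. Theorem 2 concerns these three POVMs and does not constrain shadow protocols built from other ensembles [8, 9].

The main open question is whether depth $n+o(n)$ suffices for every stabilizer basis without a permutation. Highly structured states can make the system (4) degenerate, and our argument does not cover them.

## Appendix A: Analysis of a sweep

### 1. Proof of Lemma 1

Given $T_{y-1}$, the quotient $T_y/T_{y-1}$ is a commuting subspace of $Q_{y-1}\oplus P$ that meets $Q_{y-1}$ trivially. Its dimension is prescribed by the letter at $y$. Conversely, any sequence of such choices satisfies $T_y\cap E_{[1,y-1]}=T_{y-1}$ for all $y$. It is therefore the chain of the basis $\Lambda=T_n\in\Omega_{\mathsf w}$.

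In dimension zero there is one choice. In dimension one, the subspace is spanned by $(q,r)$ with $q\in Q_{y-1}$ arbitrary and $r\ne0$, which gives $3\cdot4^h$ choices. In dimension two, it is spanned by $(q,X)$ and $(q',Z)$ with $[q,q']=1$, which gives $(4^h-1)4^h/2$ choices. For a uniform such pair, each of $q$, $q'$ and $q+q'$ is uniform among nonzero classes.

These numbers depend only on $\mathsf w$, so successive uniform choices produce a uniform $\Lambda$. ∎

### 2. Proof of Lemma 2(i)

For the rest of this appendix we use the shifted labels of Algorithm 1, so that $T_0=0$. We call $C(x_{k-1},r_k)$ gate $k$.

For any string $t$, let $\hat t_k$ be its component at site $k$ just after gate $k$, with $\hat t_{-L}=t_{-L}$. Equation (1) gives $\hat t_k=t_k+[\hat t_{k-1},x_{k-1}]\,r_k$. Since $[r_k,x_k]=1$, induction yields

$$[\hat t_k,x_k]=\sum_{l=-L}^{k}[t_l,x_l]\qquad(-L\le k<c).\tag{A1}$$

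Take $t=t^{(k)}$. By Eqs. (4) and (A1), its component at site $k-1$ anticommutes with $x_{k-1}$ just before gate $k$. That gate therefore erases the component $r_k$ at site $k$. It leaves site $k-1$ unchanged, because $[r_k,r_k]=0$. Later gates act where the string is zero. Hence:

**(a)** The image of $t^{(k)}$ ends at site $k-1$, with an endpoint that anticommutes with $x_{k-1}$.

For type I, the $t^{(k)}$ form a basis of $T_c$. For type II, a basis needs one more element $t^*$, which ends at $c$ with an endpoint anticommuting with $r_c$. Only gate $c$ touches site $c$, and it adds a multiple of $r_c$ there. Hence:

**(b)** For type II, the image of $t^*$ ends at site $c$, with an endpoint that anticommutes with $r_c$.

The sweep acts only on sites up to $c$. It therefore maps $T_c$ onto the new $T_c$ and preserves all later letters. By (a) and (b), the new $T_c$ has a basis whose elements end at distinct sites. These sites are $0,\dots,b-1$ for type I and $0,\dots,b+1$ for type II. They receive the letter $\mathsf F$, and all other sites up to $c$ receive $\mathsf U$. ∎

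### 3. Proof of Lemma 2(ii)

It suffices to treat a uniform $\Lambda\in\Omega_{\mathsf w}$ and multiply the resulting probability by $K$. Fix the random choices of step 1, and reveal $T_1,T_2,\dots$ as in Lemma 1.

For $1\le k\le c$, define a linear map on strings supported to the left of site $k$ by

$$\varphi_k(t)=\big([r_l,t_l]\big)_{l=-L}^{k-1}\in\mathbb F_2^{L+k}.$$

This map is determined once $T_{k-1}$ is known. Up to trailing zeros, row $k$ of the coefficient matrix is $\varphi_k$ applied to the part of $t^{(k)}$ left of $k$. Each row $j<k$ equals $\varphi_k(t^{(j)})$, since $[r_j,t^{(j)}_j]=0$. The earlier rows thus span $\varphi_k(T_{k-1})$.

Suppose these $k-1$ rows are independent, so that $\varphi_k$ is injective on $T_{k-1}$. We claim that $\varphi_k$ maps $T_{k-1}^\perp$ onto $\mathbb F_2^{L+k}$. If it did not, there would be a nonzero string $z$ orthogonal to $T_{k-1}^\perp$, supported on $[-L,k-1]$, with every $z_l\in\{0,r_l\}$. Then $z\in T_{k-1}$ and $\varphi_k(z)=0$, contradicting injectivity.

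Consequently $\varphi_k$ induces a surjection

$$Q_{k-1}\to\mathbb F_2^{L+k}/\varphi_k(T_{k-1})\cong\mathbb F_2^{L+1}.$$

Row $k$ depends on the earlier rows exactly when the left class of $t^{(k)}$ lies in its kernel. By Lemma 1, this class is uniform on $Q_{k-1}$ or on its nonzero elements. In either case the probability is at most $2^{-L-1}$. Summing over the $c\le n$ rows proves the claim. ∎

### 4. Proof of Lemma 2(iii)

Fix an output $\Lambda'$ with the new word $\mathsf w'$. The record $(r_0,\dots,r_c;\,x_{-L},\dots,x_{c-1})$ determines the circuit, and so, together with $\Lambda'$, it determines the input. We count the records compatible with $\Lambda'$.

- Each $x_l$ with $l<0$ has two possible values.
- For $0\le k<c$, statement (a) says that $x_k$ anticommutes with the endpoint of $\Lambda'$ at its $\mathsf F$ site $k$. This leaves two values of $x_k$, and then two values of $r_k$.
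- The element $r_c$ has three possible values for type I. By (b), it has two for type II.

There are therefore at most $3\cdot2^L4^b$ records for type I and $2\cdot2^L4^{b+1}$ for type II. On a given input, the algorithm produces a given record with probability at most $2^{-L}/3$ or $2^{-L}/9$, respectively. Thus

$$\Pr[\Lambda']\le\frac{K}{|\Omega_{\mathsf w}|}\times\begin{cases}4^b&\text{(type I)},\\ \tfrac89\,4^b&\text{(type II)}.\end{cases}\tag{A2}$$

We compare the class sizes using Eq. (3). A type-I sweep lowers $b$ letters $\mathsf F$ from height $s$ to height $s-1$, so $|\Omega_{\mathsf w}|/|\Omega_{\mathsf w'}|=4^b$. For type II,

$$\frac{|\Omega_{\mathsf w}|}{|\Omega_{\mathsf w'}|}=\frac{(3\cdot4^s)^b\;4^s(4^s-1)/2}{(3\cdot4^{s-1})^{b+2}}=\frac89\,4^b\,(1-4^{-s}).$$

Substituting these ratios into Eq. (A2) completes the proof. ∎

## Appendix B: The first and last stages

### 1. Proof of Lemma 3

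Call $\Lambda$ *$a$-full* if none of its nonzero elements is supported on the first $a$ sites or on the last $a$ sites. A fixed nonzero string lies in a uniform basis with probability $1/(2^n+1)$. Hence $\Lambda$ fails to be $(m-L)$-full with probability at most $2K4^{m-L}2^{-n}\le2K4^{-L}$. We abort in that case.

For an $a$-full basis, let $W=[a+1,n-a]$ and $w=n-2a$, and let $V\subset E_W$ be the restriction of $T_{n-a}$ to $W$. Equation (2) gives $\dim T_{n-a}=w$. The restriction is injective because $T_a=0$, so $\dim V=w$. After a Clifford unitary $g$ on $W$,

$$\dim T_y=\dim\big(gV\cap E_{[a+1,y]}\big)\qquad(a\le y\le n-a).\tag{B1}$$

First take $a=m-L$, so that $w\in\{2L,2L+1\}$, and let $g$ be uniform. Each nonzero vector of $V$ is sent to a uniform nonzero string. The probability that $T_{m-1}\ne0$ afterwards is thus at most $2^w4^{L-1}4^{-w}\le1/4$. The same bound holds on the reflected line. So $g\Lambda$ is $(m-1)$-full with probability at least $1/2$.

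Next consider an $(m-1)$-full basis, for which $w\in\{2,3\}$. The form has rank $0$ or $2$ on its space $V$. Put $\epsilon=1$ in the first case and $\epsilon=0$ in the second. By Witt's theorem, the Clifford orbit of $V$ contains

$$\{(\epsilon p,p):p\in P\}\ \ \text{if } w=2,\qquad \{(\epsilon p,z,p):p\in P,\ z\in\{0,Z\}\}\ \ \text{if } w=3.$$

By Eq. (B1), these subspaces give the words $\mathsf U^m\mathsf D^m$ and $\mathsf U^m\mathsf F\mathsf D^m$. The orbit has at most $1395$ members, this being the number of three-dimensional subspaces of $\mathbb F_2^6$. A uniform Clifford unitary $g'$ on these two or three sites therefore reaches $\Omega_m$ with probability at least $1/1395$.

The product $g'g$ is again uniform on the larger window. So for every $(m-L)$-full $\Lambda$, at least a fraction $1/2790$ of the Clifford unitaries on that window map $\Lambda$ into $\Omega_m$. We choose one of them uniformly by rejection sampling, using the sampler of Ref. [15].

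An output $\Lambda'$ and a unitary $g$ determine the input $g^{-1}\Lambda'$. Summing over $g$ gives $\Pr[\Lambda']\le2790K/N_n$, where $N_n\ge|\Omega_m|$ is the number of all stabilizer bases. ∎

### 2. Proof of Lemma 4

Cover the $\mathsf F$ run from the left with consecutive windows of $3L$ sites, leaving fewer than $3L$ sites uncovered. For a window $W=[y+1,y+3L]$, restriction to $[1,y]$ defines a map

$$\pi:\ T_{y+3L}/T_y\to Q_y,$$

from a space of dimension $3L$ to one of dimension $2L$.

We first show that $\pi$ is usually onto for a uniform $\Lambda\in\Omega_L$. If it is not, some $\lambda\in T_y^\perp\setminus T_y$ commutes with all of $T_{y+3L}$. Condition on $T_y$, fix $\lambda$, and reveal the sites $k\in W$ in order. As long as $\lambda$ commutes with $T_{k-1}$, it represents a nonzero class in $Q_{k-1}$, because $T_{k-1}\cap E_{[1,y]}=T_y$. By Lemma 1, it then commutes with $T_k$ with conditional probability $1/2$.

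There are fewer than $4^L$ classes $\lambda$, so $\pi$ fails to be onto with probability at most $4^L2^{-3L}=2^{-L}$. There are at most $n/3$ windows. For a $K$-dominated input, all the maps $\pi$ are therefore onto except with probability $Kn2^{-L}/3$.

Now suppose that $\pi$ is onto. Restriction to $W$ identifies $T_{y+3L}/T_y$ with a subspace $V\subset E_W$ of dimension $3L$. Elements of $\Lambda$ commute, so the form on $V$ is the pullback under $\pi$ of the form on $Q_y$. Its rank is thus $2L$. By Witt's theorem, some Clifford unitary on $W$ maps $V$ to

$$E_{[y+1,y+L]}\oplus\mathrm{span}(Z_{y+L+1},\dots,Z_{y+2L}).$$

The image of $T_{y+3L}$ has dimension $y+2L$ and is now supported on $[1,y+2L]$. Hence $h_{y+2L}=0$.

Apply these unitaries to all windows in parallel. Each acts entirely on one side of the cuts made by the others, so every cut persists. The basis is now a product over intervals of length at most $5L$. One more Clifford unitary on each interval maps it to the computational basis. ∎

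## Appendix C: Gate, depth and time complexity

### 1. Proof of Theorem 1

If $m\le L$, the circuit of Ref. [6] has depth at most $14L+3$ and already satisfies all three bounds. Otherwise we run Algorithm 2.

*Abort probability.* There are $N_n=\prod_{i=1}^n(2^i+1)<2.4\cdot2^{n(n+1)/2}$ stabilizer bases [14]. The ESPOVM basis is therefore $2.4$-dominated on the set of all bases, as is a uniform basis. For the RESPOVM, we first apply a phase gate to each qubit independently with probability $1/2$. This randomizes the diagonal of $\Gamma$ and reduces the problem to the ESPOVM.

We have $\prod_{s\ge2}(1-4^{-s})^{-1}\le12/11$. By Lemmas 2 and 3, every intermediate basis is then $K$-dominated on its class, with $K=7400>2.4\cdot2790\cdot12/11$. There are at most $n$ sweeps, so the total abort probability is at most

$$4.8\cdot4^{-L}+7400\left(\frac{n^2}2+\frac n3\right)2^{-L}\le10^4n^22^{-L}\le\delta.$$

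*Gate count of the sweeps.* Round $s$ places one gate on each of the bonds $s-L,\dots,n-s+L$. The first sweep visits $s-L,\dots,m-1$ in increasing order, and the second visits $n-s+L,\dots,m$ in decreasing order. Bond $y$ is therefore used only when $L<s\le L+\min(y,n-y)$. It receives at most $\min(y,n-y)$ gates, and these numbers sum to $\lfloor n^2/4\rfloor$.

*Depth of the sweeps.* Execute the gate of round $s$ on bond $y$ at time

$$\tau(s,y)=2(m-s)+L+2-|y-m|.$$

Within a round, this time increases along each sweep, and the gate on bond $m$ comes last. A later round adds at least $2$, while moving to an adjacent bond changes $\tau$ by only $1$. Any two gates that share a qubit are thus executed in their original order. All times lie between $1$ and $2m-L\le n$.

*Remaining stages.* By Ref. [6], the unitaries of Lemmas 3 and 4 have total depth at most $7(2L+1+3L+5L)-12\le70L$. They add at most $70L$ gates to any bond and at most $35nL$ gates overall. This proves (i)–(iii).

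*Running time.* Each sweep requires Gaussian elimination on matrices of size $\mathcal O(n)$, which takes $\mathcal O(n^3)$ time. The same bound covers each of the $\mathcal O(n)$ block unitaries, including its synthesis [6], and each trial in Lemma 3. The expected number of trials is bounded by a constant. The expected total is $\mathcal O(n^4)$. ∎

### 2. Proof of Theorem 2

Split the protocol into branches by fixing all random choices and one Kraus operator for every on-site operation. A CNOT gate has operator Schmidt rank two. A branch with $G_y$ CNOT gates on bond $y$ is therefore described by an operator $B$ whose operator Schmidt rank across that bond is at most $2^{G_y}$.

The operators $B^\dagger B$ of the branches that report a stabilizer state $\phi$ sum to a multiple of $|\phi\rangle\langle\phi|$. Each nonzero such $B$ must then have the form $|\chi\rangle\langle\phi|$. Its operator Schmidt rank is the product of the Schmidt ranks of $\chi$ and $\phi$. Hence $G_y\ge h_y(\phi)$ on every branch.

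On the maximally mixed input, the reported $\phi$ is uniform in the relevant ensemble. Take $y\le n/2$. For the (R)ESPOVM, $T_y$ is isomorphic to the kernel of a uniform $(n-y)\times y$ block of $\Gamma$, so

$$\mathbb E\big(|T_y|-1\big)=(2^y-1)2^{y-n}.$$

For a uniform basis, this expectation is $(4^y-1)/(2^n+1)$. In both cases,

$$\mathbb E\dim T_y\le\mathbb E\big(|T_y|-1\big)\le2^{2y-n}.$$

Equation (2) and reflection give the stated bound on each bond.

Summing over bonds, with $\sum_y2^{-|n-2y|}<2$, gives the bound on the total count. Finally, bonds $m$ and $m+1$ share a site, so the depth is at least $G_m+G_{m+1}$. Its mean is at least $m+(n-m-1)-2=n-3$. ∎

## References

[1] H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. **16**, 1050 (2020).

[2] G. Park, Y. S. Teo and H. Jeong, *Resource-efficient shadow tomography using equatorial stabilizer measurements*, arXiv:2311.14622.

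[3] S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset and M. Howard, *Simulation of quantum circuits by low-rank stabilizer decompositions*, Quantum **3**, 181 (2019).

[4] Q. Zhang, D. Qin, Z. You, F. Xu, J. Eisert and Y. Zhou, *Phase shadow: A noise-tolerant path to global quantum property estimation*, arXiv:2507.13237.

[5] D. Maslov and M. Roetteler, *Shorter stabilizer circuits via Bruhat decomposition and quantum circuit transformations*, arXiv:1705.09176.

[6] D. Maslov and W. Yang, *CNOT circuits need little help to implement arbitrary Hadamard-free Clifford transformations they generate*, arXiv:2210.16195.

[7] *Shallow Cliffords and stabilizer states on the line*, arXiv:2612.39560.

[8] T. Schuster, J. Haferkamp and H.-Y. Huang, *Random unitaries in extremely low depth*, arXiv:2407.07754.

[9] G. Cho, C. Oh and D. Kim, *Quantum state learning beyond approximate unitary designs*, arXiv:2609.39994.

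[10] D. Fattal, T. S. Cubitt, Y. Yamamoto, S. Bravyi and I. L. Chuang, *Entanglement in the stabilizer formalism*, arXiv:quant-ph/0406168.

[11] A. Nahum, J. Ruhman, S. Vijay and J. Haah, *Quantum entanglement growth under random unitary dynamics*, Phys. Rev. X **7**, 031016 (2017).

[12] B. Li, S. E. Economou and E. Barnes, *Photonic resource state generation from a minimal number of quantum emitters*, npj Quantum Inf. **8**, 11 (2022).

[13] R. Morral-Yepes, A. Smith, S. L. Sondhi and F. Pollmann, *Entanglement transitions in unitary circuit games*, arXiv:2304.12965.

[14] S. Aaronson and D. Gottesman, *Improved simulation of stabilizer circuits*, Phys. Rev. A **70**, 052328 (2004).

[15] S. Bravyi and D. Maslov, *Hadamard-free circuits expose the structure of the Clifford group*, arXiv:2003.09412.
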